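# THE ENDPOINT BOUNDS ITSELF: A SHORT PROOF OF THE TRAINING-HISTORY BOUND FOR UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machine unlearning takes as its reference the model that would have been trained without the deleted data. For two-layer linear networks, Ebrahimpour Boroojeny et al. (2026) bound the distance to this reference from below, in terms of the forget loss, the retain-loss gap, and the stage at which the forget data entered training. Their proof uses four lemmas, which include a comparison principle for trajectories and a threshold-crossing argument. We give a self-contained proof of about one page that uses neither device. Each gradient step averages a weight with its target, so a shared feature can only grow. Its final value therefore controls all of its earlier growth factors, and the dependence on the stage follows from one inequality for that value. The proof recovers the full theorem with the same constants. It also relaxes the step-size condition from $6\eta S<1$ to $4\eta S\le1$ and sharpens the growth rate in the bound.

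## 1 INTRODUCTION

A request to delete training data is ideally met by a model that never saw the data (Cao & Yang, 2015; Bourtoule et al., 2021). How far a deployed model lies from that ideal can depend on when the data was learned. Ebrahimpour Boroojeny et al. (2026) report that language models resist unlearning more strongly when exposure to the forget set begins earlier. Their main theoretical result, Theorem 3.6, is a three-term lower bound on the distance between a two-layer linear network and its retain-only counterpart. One term depends on the injection stage even when both final losses are fixed.

The theorem concerns only the ends of two training runs. Its proof, however, orders the two runs at every step, and it treats separately the trajectories that cross a threshold at some intermediate time and those that do not. This leads to our question: *Can the effect of training history be read directly from the final weights?*

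We show that it can. Suppose that a shared feature starts at $\varepsilon$ and spends its last $n$ steps fitting a singular value $s$ with step size $\eta$. Its final weight $a$ then satisfies

$$a\;\ge\;\varepsilon\big(1+2\eta(s-a^2)\big)^{n}.$$

A small $a$ makes the right side large, so $a$ cannot be small. This gives the stage-dependent term, and the other two terms take a few lines each. Section 3 states the results, and Appendix A.1 contains the entire proof of the theorem.

## 2 RELATED WORK

The reduction of aligned linear networks to scalar dynamics goes back to Saxe et al. (2014), and Gidel et al. (2019) develop it for discrete gradient descent. For a fixed target and a small step, the scalar iterates are known to increase without overshooting (Gidel et al., 2019; Vaškevičius et al., 2019; Chou et al., 2020). Gidel et al. obtain rates by tracking reciprocals of the iterates, while Vaškevičius et al. divide training at the time half of the target is reached. Feng et al. (2026) use tasks with shared singular vectors to study early data exposure, and Ebrahimpour Boroojeny et al. (2026) adapt that model to unlearning. The latter is the closest work, and it contains the only earlier proof of the theorem that we know. That proof establishes decoupling (Lemma A.1), five properties of the update map (Lemma A.2), blockwise trajectory estimates (Lemma A.3), and two loss estimates (Lemma A.4). We keep its decoupling, its upper bound on the retain-only run, its forget-loss estimate, and its final averaging of two bounds, and we prove each where it is used. Our retain-loss step is its Lipschitz estimate, obtained from a gradient bound. The difference lies in the dynamics. The absence of overshoot, deduced there from monotonicity of the update map, comes here from writing the step as an average. The endpoint inequality replaces the threshold-crossing argument. The comparison between runs and the analysis of invariant features turn out to be unnecessary.

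## 3 METHODS

Section 3.1 fixes the model and the two training runs. Section 3.2 gives the assumptions, the theorem, and two corollaries. The setting is that of Ebrahimpour Boroojeny et al. (2026), except that we permit a larger step size.

### 3.1 Problem Formulation

The network is $z\mapsto W_2W_1z$, with parameters $\theta=(W_1,W_2)$, where $W_1,W_2\in\mathbb R^{d\times d}$ and $\|\theta\|_F^2=\|W_1\|_F^2+\|W_2\|_F^2$. The retain set $\mathcal D_r$ and the forget set $\mathcal D_f$ have whitened inputs and linear ground truths $A_r$ and $A_f$. Their squared losses are therefore

$$L_r(\theta)=\|W_2W_1-A_r\|_F^2,\qquad L_f(\theta)=\|W_2W_1-A_f\|_F^2 .$$

At each step $t=0,\dots,T-1$, gradient descent with step size $\eta>0$ is applied to $(1-\gamma_t)L_r+\gamma_tL_f$. Fix $\gamma\in(0,1]$ and $\tau\in[0,1)$.

- The *stage-$\tau$ run* has $\gamma_t=0$ before step $\tau T$ and $\gamma_t=\gamma$ from that step on. It ends at $\theta_\tau^*$.
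- The *retain-only run* has $\gamma_t=0$ throughout. It ends at $\theta_r^*$.

The original analysis treats $\tau T$ as an integer. We also allow other values, with the switching step rounded down.

### 3.2 Two-Layer Linear Networks

**Assumption 3.1.** *$A_r=U\operatorname{diag}(q)V^\top$ and $A_f=U\operatorname{diag}(f)V^\top$ for orthogonal matrices $U,V$ and vectors $q,f\in[0,\infty)^d$.*

**Feature decomposition.** Each index $i$ belongs to one of four blocks:

- **Invariant:** $q_i=f_i>0$.
- **Retain-specific:** $q_i>0$ and $f_i=0$.
- **Forget-specific** ($\mathcal F$, of size $k$): $q_i=0$ and $f_i=\beta>0$.
- **Common** ($\mathcal C$, of size $k_c$): $q_i=\sigma_i^c$ and $f_i=\sigma_i^f$, with $0<\sigma_i^c<\sigma_i^f$. Here $\sigma_i^c=p_c\tilde\sigma_i^c$, where $p_c=n_c/|\mathcal D_r|$ is the fraction of retain samples carrying these features.

**Assumption 3.2.** *Both runs start from $W_1=\varepsilon V^\top$ and $W_2=\varepsilon U$, where $\varepsilon=e^{-T_0}$ and $\varepsilon^2$ is smaller than every positive entry of $q$ and $f$. With $S:=\max_i\max\{q_i,f_i\}$, we have $4\eta S\le1$.*

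The original condition $6\eta S<1$ implies this step-size bound.

**Assumption 3.3.** *There is $\kappa\in[0,1)$ such that $2\eta\sigma_i^cT\le\kappa T_0$ for all $i\in\mathcal C$.*

**Theorem 3.4** (Ebrahimpour Boroojeny et al., 2026, Theorem 3.6, for $6\eta S<1$)**.** *Suppose that Assumptions 3.1–3.3 hold. Put $\ell_f=L_f(\theta^*_\tau)$ and $\Delta\ell_r=L_r(\theta^*_\tau)-L_r(\theta^*_r)$. For $i\in\mathcal C$, put*

$$s_i=(1-\gamma)\sigma_i^c+\gamma\sigma_i^f,\qquad G_i(\tau)=\min\Big\{\sqrt{s_i/2},\ \varepsilon(1+\eta s_i)^{(1-\tau)T}\Big\}.$$

*Then every $\tau\in[0,1)$ satisfies*

$$\|\theta^*_\tau-\theta^*_r\|_F^2\ \ge\ \frac12\Bigg[\underbrace{2k\Big(\sqrt{\big(\beta-\sqrt{\ell_f/k}\big)_+}-\varepsilon\Big)_+^2}_{B_f\ \text{(forget fit)}}+\underbrace{\frac{(\Delta\ell_r)_+^2}{8dS^3}}_{B_r\ \text{(retain fit)}}+\underbrace{2\sum_{i\in\mathcal C}\big(G_i(\tau)-\varepsilon^{1-\kappa}\big)_+^2}_{B_c\ \text{(common features)}}\Bigg],\tag{1}$$

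*where $u_+=\max\{u,0\}$, and $B_f=0$ if $k=0$.*

*Moreover, $B_f$ is non-increasing in $\ell_f$, and $B_r$ is non-decreasing in $\Delta\ell_r$. The term $B_c$ involves neither loss. With the other parameters fixed, including $\kappa$, it is non-increasing in $\tau$ and non-decreasing in $p_c$, in $n_c$, and in $\gamma$. Each common feature adds a non-negative summand, and $B_c=2k_c(G(\tau)-\varepsilon^{1-\kappa})_+^2$ when their strengths coincide.*

The proofs appear in Appendix A.

**Intuition.** A weight $x$ fitting a singular value $y$ is updated by a rule with two readings.

(i) *As an average.* The weight moves part of the way toward $\sqrt y$. Injection raises the target of a common feature, so that weight never decreases.

(ii) *As a product.* The weight is multiplied by $1+2\eta(y-x^2)$, which is smaller when the weight is larger.

**Key Observation:** *After injection, the growth factor of a common feature is always at least the factor evaluated at its final weight.*

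**Remark 3.5.** The comparison principle used in the original proof fails in part of the range covered here. For $S=1$, $\eta=1/4$ and $y=0$, one step sends $0.8$ to $0.544$ and $1$ to $0.5$, reversing their order.

The threshold $s_i/2$ enters our proof only after the endpoint inequality is established, so any other threshold works equally well.

**Corollary 3.6.** *For any $\rho\in[0,1]$, inequality (1) remains true with $G_i(\tau)$ replaced by*

$$G_i^\rho(\tau)=\min\Big\{\sqrt{(1-\rho)s_i},\ \varepsilon(1+2\rho\eta s_i)^{(1-\tau)T}\Big\}.$$

The choice $\rho=1/2$ gives the theorem. Ebrahimpour Boroojeny et al. (2026, Appendix C.1) point to the use of $1+\eta s_i$ in place of $1+2\eta s_i$ as a source of slack. Taking $\rho$ near $1$ approaches the latter rate, at the price of a lower cap.

For completeness, we also reprove their ordering of the actual distances (their Corollary 3.8). This separate result does use their comparison argument, and it plays no part in the proof of Theorem 3.4.

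**Corollary 3.7.** *Suppose that Assumptions 3.1–3.2 hold and $6\eta S\le1$. For fixed $\gamma$, the distance $\|\theta_\tau^*-\theta_r^*\|_F$ is non-increasing in $\tau$.*

## 4 CONCLUSION

The training-history bound follows from reading one gradient step both as an average and as a product. Each run can be estimated on its own, and the injection stage enters through a single inequality for the final weight.

The scope of the model is unchanged. The argument needs shared singular vectors and an aligned, balanced initialization. It bounds the distance to the retain-only model, which does not by itself bound the cost of an unlearning algorithm from below.

## REFERENCES

Lucas Bourtoule, Varun Chandrasekaran, Christopher A. Choquette-Choo, Hengrui Jia, Adelin Travers, Baiwu Zhang, David Lie, and Nicolas Papernot. Machine unlearning. In *IEEE Symposium on Security and Privacy*, pp. 141–159, 2021.

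Yinzhi Cao and Junfeng Yang. Towards making systems forget with machine unlearning. In *IEEE Symposium on Security and Privacy*, pp. 463–480, 2015.

Hung-Hsu Chou, Carsten Gieshoff, Johannes Maly, and Holger Rauhut. Gradient descent for deep matrix factorization: Dynamics and implicit bias towards low rank. *arXiv preprint arXiv:2011.13772*, 2020.

Ali Ebrahimpour Boroojeny, Yian Wang, and Varun Chandrasekaran. Early memories don't fade easily: On the difficulty of unlearning pretraining knowledge. *arXiv preprint arXiv:2612.29954*, 2026. References to its appendices follow the conference-submission version.

Lawrence Feng, Gaurav R. Ghosal, Jacob Mitchell Springer, Ziqian Zhong, and Aditi Raghunathan. Early data exposure improves robustness to subsequent fine-tuning. *arXiv preprint arXiv:2605.12705*, 2026.

Gauthier Gidel, Francis Bach, and Simon Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. *Advances in Neural Information Processing Systems*, 32, 2019.

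Andrew M. Saxe, James L. McClelland, and Surya Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *International Conference on Learning Representations*, 2014.

Tomas Vaškevičius, Varun Kanade, and Patrick Rebeschini. Implicit regularization for optimal sparse recovery. *Advances in Neural Information Processing Systems*, 32, 2019.

## A PROOFS

We prove the theorem first and then the two corollaries. No result from the cited papers is assumed.

### A.1 Proof of Theorem 3.4

*Proof.* **Each step is an average.** The isometry $(W_1,W_2)\mapsto(W_1V,U^\top W_2)$ lets us assume $U=V=I$. In either run, let $y(t)=(1-\gamma_t)q+\gamma_tf\in[0,S]^d$. The two gradients at step $t$ are $2W_2^\top E$ and $2EW_1^\top$, where $E=W_2W_1-\operatorname{diag}(y(t))$. They are equal and diagonal whenever $W_1$ and $W_2$ are. Hence $W_1=W_2=\operatorname{diag}(x(t))$ throughout. Each coordinate starts at $\varepsilon$ and, with indices suppressed, is updated by

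$$x^+=x\big(1+2\eta(y-x^2)\big)=(1-\lambda)x+\lambda\sqrt y,\qquad\lambda:=2\eta x(x+\sqrt y).\tag{2}$$

If $x\in[0,\sqrt S]$, then $0\le\lambda\le4\eta S\le1$, so *$x^+$ lies between $x$ and $\sqrt y$*. Since $\varepsilon<\sqrt S$, induction shows that this holds at every step and that all weights stay in $[0,\sqrt S]$.

Let $a$ and $b$ be the values of $x(T)$ in the stage-$\tau$ and retain-only runs, respectively. Then

$$D:=\|\theta_\tau^*-\theta_r^*\|_F^2=2\|a-b\|^2 .$$

**Common features.** Fix $i\in\mathcal C$ in the stage-$\tau$ run. The target $y_i(t)$ starts above $\varepsilon^2$ and never decreases. By induction, averaging gives $x_i(t)\le x_i(t+1)\le\sqrt{y_i(t)}$, and so $\varepsilon\le x_i(t)\le a_i\le\sqrt{s_i}$. By (2), every step after injection thus multiplies the weight by at least $1+2\eta(s_i-a_i^2)\ge1$. There are at least $(1-\tau)T$ such steps, so

$$a_i\ \ge\ \varepsilon\big(1+2\eta(s_i-a_i^2)\big)^{(1-\tau)T}.\tag{3}$$

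Either $a_i^2\ge s_i/2$, or the base in (3) exceeds $1+\eta s_i$. Therefore $a_i\ge G_i(\tau)$.

**Forget-specific features.** The $k$ coordinates in $\mathcal F$ follow the same recursion from the same start. For $i\in\mathcal F$, this gives $\ell_f=\sum_j(a_j^2-f_j)^2\ge k(\beta-a_i^2)^2$, and hence

$$a_i\ge\sqrt{\big(\beta-\sqrt{\ell_f/k}\big)_+}.$$

**The retain-only run.** Here (2) gives $x_i(t+1)\le e^{2\eta q_i}x_i(t)$, so $b_i\le\varepsilon e^{2\eta q_iT}$. Thus $b_i\le\varepsilon$ on $\mathcal F$, and $b_i\le\varepsilon e^{\kappa T_0}=\varepsilon^{1-\kappa}$ on $\mathcal C$ by Assumption 3.3. Subtracting these from the lower bounds on $a_i$ yields

$$D\ \ge\ 2\sum_{i\in\mathcal F\cup\mathcal C}(a_i-b_i)_+^2\ \ge\ B_f+B_c.\tag{4}$$

**Retain loss.** On the cube $[0,\sqrt S]^d$, the retain loss $\sum_i(x_i^2-q_i)^2$ has partial derivatives of size $|4x_i(x_i^2-q_i)|\le4S^{3/2}$. The mean value inequality on the segment from $b$ to $a$ gives

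$$(\Delta\ell_r)^2\le16\,dS^3\|a-b\|^2=8\,dS^3D .$$

Hence $D\ge B_r$. Averaging this with (4) proves (1).

**Dependence on the parameters.** The quantity $G_i(\tau)$ is non-increasing in $\tau$ and non-decreasing in $s_i$. In turn, $s_i=(1-\gamma)p_c\tilde\sigma_i^c+\gamma\sigma_i^f$ is non-decreasing in $p_c=n_c/|\mathcal D_r|$, and in $\gamma$ because $\sigma_i^f>\sigma_i^c$. Since $u\mapsto u_+^2$ is non-negative and non-decreasing, all the remaining claims follow from the formulas for $B_f$, $B_r$ and $B_c$. □

### A.2 Proof of Corollary 3.6

*Proof.* Either $a_i^2\ge(1-\rho)s_i$, or the base in (3) exceeds $1+2\rho\eta s_i$. Hence $a_i\ge G_i^\rho(\tau)$, and we use this bound in (4). □

### A.3 Proof of Corollary 3.7

*Proof.* On $[0,\sqrt S]\times[0,S]$, the update (2) has partial derivatives $1+2\eta y-6\eta x^2\ge0$ in $x$ and $2\eta x\ge0$ in $y$. Thus $x_i(T)$ is non-decreasing in each target $y_i(t)=q_i+\gamma_t(f_i-q_i)$.

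For $\tau_1<\tau_2$, the mixing schedules satisfy $0\le\gamma_t^{\tau_2}\le\gamma_t^{\tau_1}$ at every step. Whatever the sign of $f_i-q_i$, the final weight $a_i^{\tau_2}$ therefore lies between $b_i$ and $a_i^{\tau_1}$. Summing $(a_i^{\tau_2}-b_i)^2\le(a_i^{\tau_1}-b_i)^2$ over $i$ proves the claim. □
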